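# Nonlinear Dimensionality Reduction for Global Optimisation: Single Funnels, False Twins and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent-space Bayesian optimisation rests on the expectation that an objective with few nonlinear features is cheap to minimise, however large the ambient dimension $D$. We study this for $f=h\circ\Phi$. Here $h$ is a known coercive Morse function on $\mathbb R^d$ with finitely many critical points, and $\Phi:\mathbb R^D\to\mathbb R^d$ is unknown, with a well-conditioned Jacobian and a bounded second derivative. We show that the worst-case cost depends on the order in which the wells of $h$ merge. If every non-global well first spills into a region containing a global minimiser, then $O(D+\log(1/\varepsilon))$ exact evaluations produce a decoder with zero representation gap and an $\varepsilon$-minimiser. Suppose instead that $d\ge2$, that two non-global wells first spill only into each other, that one of them has an ascending path to infinity, and that $h(z)=|z|^2$ far out. Then, under a suitable conditioning bound independent of $D$, every randomised algorithm needs $e^{\Omega(D)}$ queries, even if it receives all derivatives. On an explicit class of landscapes these cases are exhaustive, so the complexity is either $\Theta(D)$ or $e^{\Theta(D)}$. The exponential case occurs already with two features and three wells. The constants depend on $h$ and on the conditioning, and they can be very large.

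## 1 Introduction

We consider the black-box global optimisation problem

$$\operatorname*{minimize}_{x\in\mathbb R^D}\ f(x),\qquad f=h\circ\Phi,\tag{P}$$

where $\Phi:\mathbb R^D\to\mathbb R^d$ is an unknown *feature map*, $h:\mathbb R^d\to\mathbb R$ is a nonconvex *landscape*, and $d\ll D$. We ask how the number of evaluations needed to solve (P) grows with $D$.

**Linear and nonlinear effective dimension.** If $\Phi$ is linear, a Gaussian subspace of dimension $d$ contains a global minimiser almost surely, whatever the shape of $h$ [1, 2]. If $\Phi$ is nonlinear, a common approach is to learn a decoder $r$ from a low-dimensional latent set into $\mathbb R^D$, usually with a variational autoencoder (VAE), and to apply Bayesian optimisation (BO) to $f\circ r$ [3–6].

**The representation gap.** Long, Cartis and Fink Shustin [6] split the regret of this approach, for a fixed decoder, into a latent error that tends to zero and the *representation gap*

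$$\Delta_{\rm rep}(r):=\inf f\circ r-\min f .$$

On problems of the form (P), they observe that retraining the decoder often improves on both a fixed decoder and adaptive linear embeddings. They leave the analysis of retraining open. The underlying question is whether any retraining rule can remove the gap at a reasonable cost.

### 1.1 Related Work

For linear $\Phi$, random embeddings have success probabilities independent of $D$ [2], and the effective subspace can be learned from sampled gradients [7]. Both methods use one subspace that captures the variation of $f$ everywhere. A nonlinear feature map need not have such a subspace.

Nonlinear features are learned for BO in [8, 9] and for surrogate modelling in [10]. The optimisation guarantees we know of are conditional on the learning step. The regret bound of Grosnit et al. [5] assumes that retraining eventually lets the decoder recover the optimum. Nguyen and Tran [9] assume that the learned map approximates the true projection. The bound in [6] retains $\Delta_{\rm rep}$. Our bounds include the cost of learning the representation.

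The merging of wells is recorded by the disconnectivity graphs of chemical physics [11]. Single funnels are regarded as easy to search there [12] and in evolutionary computation [13]. Moving between minima through saddles is the idea of activation–relaxation methods [14], although single-walker saddle searches can fail to converge [15]. We replace the walker by a sphere of dimension $d-1$ and use its winding number.

Hiding an optimum along a random direction is a standard route to exponential lower bounds on a ball; see [16] for ridge functions and [17] for stationary points. We use this device together with the soft projection of [18]. The new difficulty is that $h$ is prescribed and nondegenerate, while $\Phi$ must have full rank everywhere. There is therefore no flat region in which to hide.

**Our aims and contributions.** All results are worst-case over feature maps with fixed conditioning and curvature bounds, with $h$ fixed. The terms below are defined in Section 2.

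1. For every *single funnel* we give a retraining rule of latent dimension $d$ that attains $\Delta_{\rm rep}=0$ after $O(D)$ exact evaluations (Theorem 1). It assumes no parametric form for $\Phi$ and uses no pretraining data.

2. For $d\ge2$, a landscape that equals $|z|^2$ far out and has an exposed *false twin* needs $e^{\Omega(D)}$ queries, once the conditioning bound exceeds a constant depending on $h$ (Theorem 2). With fewer queries, no retraining rule closes the gap using a decoder of moderate dimension and Lipschitz constant.

3. For landscapes satisfying Assumption 3, these results form a dichotomy between $\Theta(D)$ and $e^{\Theta(D)}$ (Theorem 4).

**Paper outline.** Section 2 sets up the problem class. Section 3 presents the algorithm and the three theorems, Section 4 gives examples, and Section 5 discusses limitations. The theorems are proved in Appendices A–C.

## 2 Preliminaries

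### 2.1 Landscapes, Feature Maps and Evaluation Complexity

Vectors carry the Euclidean norm $|\cdot|$, and derivatives carry operator norms. A *landscape* is a smooth function $h:\mathbb R^d\to\mathbb R$ that tends to infinity at infinity and has finitely many critical points, all nondegenerate. We write $h^*=\min h$.

For $L\ge1$, let $\mathcal F_D(L)$ consist of the $C^2$ maps $\Phi:\mathbb R^D\to\mathbb R^d$ such that, for all $x$,

$$|\Phi(0)|\le L,\qquad L^{-2}I_d\preceq\Phi'(x)\Phi'(x)^\top\preceq L^2I_d,\qquad\|\Phi''(x)\|\le L .$$

For any $z$, the solution of $\dot x=\Phi'(x)^+(z-\Phi(0))$ with $x(0)=0$ satisfies

$$\Phi(x(1))=z,\qquad |x(1)|\le L|z-\Phi(0)|.\tag{1}$$

Hence $\min f=h^*$, and some minimiser of $f$ has norm bounded independently of $D$.

Let $N_D(h,L,\varepsilon)$ be the least $B$ for which some randomised algorithm, using at most $B$ exact values of $f$, returns $\hat x$ with $f(\hat x)\le h^*+\varepsilon$ with probability at least $2/3$ for every $\Phi\in\mathcal F_D(L)$. The algorithm knows $h$, $L$ and $\varepsilon$.

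### 2.2 Wells, Passes and Funnels

For a local minimiser $a$ of $h$ and $t>h(a)$, let $W_a(t)$ be the connected component of $\{h<t\}$ containing $a$. The *spill level* and the *well* of $a$ are

$$t_a:=\sup\{t:\ a\text{ is the only critical point in }W_a(t)\},\qquad W_a:=W_a(t_a).$$

The well is the union of the sets $W_a(t)$ with $t<t_a$, so $a$ is its only critical point. If $a$ is not a global minimiser, then $t_a<\infty$.

A *pass* is a critical point $s$ in the closures of two different components of $\{h<h(s)\}$. We say that it *joins* them. By the Morse lemma, a pass has index one.

- The landscape is a **single funnel** if the well of every non-global local minimiser is joined by a pass to a component containing a global minimiser.
- A **false twin** is a pair of non-global local minimisers $a,b$ whose wells are joined by a pass $s$, with no critical point other than $a,b,s$ in $\overline{W_a}\cup\overline{W_b}$.
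- A local minimiser $a$ is **exposed** if there is a smooth curve $\gamma:(h(a),\infty)\to\mathbb R^d$ with $h(\gamma(t))=t$ and $\gamma(t)\to a$ as $t\downarrow h(a)$. Informally, $a$ does not lie inside a crater. A false twin is exposed if one of its members is.

### 2.3 Standard Tools

Besides the Morse lemma, we use three classical facts.

*Winding numbers* [19, Ch. 5]. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$ and let $F:\mathbb B\to\mathbb R^d$ be continuous. The winding number of $F|_{\partial\mathbb B}$ about $z\notin F(\partial\mathbb B)$ is locally constant in $z$ and invariant under homotopies avoiding $z$. If it is nonzero, then $z\in F(\mathbb B)$.

*The disc theorem* [19, Ch. 8, Thm 3.1]. For $k\ge1$, two equally oriented smooth embeddings of a closed $k$-disc into $S^k$ differ by an ambient isotopy.

*Spherical caps* [20, Lemma 2.2]. If $v$ is uniform on $S^{n-1}$ and $|e|=1$, then $\mathbb P(|\langle v,e\rangle|\ge t)\le2\exp(-nt^2/2)$.

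## 3 Latent-Space Optimisation with Retraining: Algorithm and Complexity Analysis

### 3.1 Decoder Growth on Single Funnels

At a regular point, $\nabla f$ reveals only one of the $d$ directions in which $\Phi$ varies. Near a critical point, all $d$ can be found. The procedure $\mathrm{Frame}(x)$ of Lemma 6 does this with $O(D)$ evaluations and returns $V\in\mathbb R^{D\times d}$ with orthonormal columns.

We grow a nonlinear decoder from this frame by appending gradient steps as layers:

$$T_\pm(x):=x\pm\frac{\nabla f(x)}{2M},\qquad r_{\pm,k}(u):=T_\pm^k(x+\rho Vu),\quad u\in\mathbb B.\tag{2}$$

The ascent layers may fold and stretch the latent ball. At a local minimiser, however, they preserve the winding number of its boundary, and this forces the decoder to fill the well up to the pass.

In Algorithm 1, $n_c$ is the number of critical points of $h$, and $M,\rho,k_{\max},C_0$ depend only on $h$ and $L$. Gradients are finite differences, and very large values of $f$ are capped, as described in Appendix A.1.

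> **Algorithm 1** Latent-Space Search with Decoder Growth
>
> **Require:** accuracy $\varepsilon$; failure probability $\eta$.
>
> 1. Repeat steps 2–6 independently $\lceil C_0\log(1/\eta)\rceil$ times.
> 2. Draw $k$ uniformly from $\{0,\dots,k_{\max}\}$ and set $x\leftarrow T_-^k(0)$.
> 3. Repeat steps 4–6 $(n_c+1)^2$ times.
> 4. *Retraining:* set $V\leftarrow\mathrm{Frame}(x)$.
> 5. *Latent search:* starting from $u=0$, take $\lceil C_0\log(1/\varepsilon)\rceil$ gradient steps of size $1/(\rho^2M)$ on $u\mapsto f(x+\rho Vu)$, stopping if $|u|>3$.
> 6. *Growth:* draw a sign, $k\le k_{\max}$ and $u\in\mathbb B$ uniformly, and set $x\leftarrow r_{\pm,k}(u)$.
> 7. Return the best point evaluated.

**Theorem 1 (Single funnels).** *Let $h$ be a single funnel and $L\ge1$. There is $C=C(h,L)$ such that the following holds for all $D\ge d$, all $\Phi\in\mathcal F_D(L)$ and all $\varepsilon,\eta\in(0,\frac12)$. Algorithm 1 uses at most*

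$$C\,\big(D+\log(1/\varepsilon)\big)\log(1/\eta)$$

*evaluations, all within distance $C$ of the origin. With probability at least $1-\eta$, one of its decoders $u\mapsto x+\rho Vu$, $u\in\mathbb B$, has zero representation gap, and its output satisfies $f(\hat x)\le h^*+\varepsilon$. For $d=1$, the same holds for every landscape.*

The proof is given in Appendix A.

### 3.2 A Representation Floor that Survives Retraining

**Theorem 2 (False twins).** *Let $d\ge2$, and let $h$ be a landscape equal to $|z|^2$ outside a compact set. Suppose that $h$ has an exposed false twin $a,b$, and put*

$$\Delta:=\min\{h(a),h(b)\}-h^*>0 .$$

*There are $L_0,c_0>0$, depending only on $h$, and for each $D\ge2d$ a random smooth map $\Phi\in\mathcal F_D(L_0)$ with the following properties.*

1. *For each $k\ge1$, the $k$th derivative of $\Phi$ is bounded independently of $D$.*
2. *Let a randomised algorithm make at most $B$ queries in $\mathbb R^D$, each returning $f$ and all its derivatives. Let it then output a $K$-Lipschitz decoder $r:[0,1]^m\to\mathbb R^D$, where $K$ and $m$ are fixed. Then*

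$$\mathbb P\big(\Delta_{\rm rep}(r)<\Delta\big)\le2d\,\Big(B+\big(1+K\sqrt m/c_0\big)^m\Big)e^{-c_0D}.\tag{3}$$

*In particular, taking $K=0$ gives $N_D(h,L,\varepsilon)\ge e^{c_0D}/(3d)-1$ for all $L\ge L_0$ and $\varepsilon<\Delta$.*

The proof is given in Appendix B. The bound covers every training loss, acceptance rule, acquisition function and domain reduction scheme. It permits latent dimensions far above $d$, such as $m=o(D/\log D)$ with $K$ polynomial in $D$.

The construction starts from the map

$$(x_1,x_2)\mapsto\big(x_1,\ \Lambda\sin x_2\,(\cos x_2-\beta(x_1))\big),$$

where $\beta$ is bounded and increasing. It folds the plane onto a bounded-width strip. Surprisingly, its composition with a double well has no critical point on any fold. An algorithm then sees minima and saddles of exactly the expected kind, although most of feature space is missing. We restore full rank by displacements along level sets of $h$, which leave $f$ unchanged.

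### 3.3 The Dichotomy

**Assumption 3 (Ordinary landscapes).** The following conditions hold.

1. The critical values of $h$ are distinct, and $h(z)=|z|^2$ outside a compact set.
2. The well of every non-global local minimiser is joined to another component by a pass.
3. Every non-global local minimiser is exposed.

The second condition excludes wells that first touch themselves, and the third excludes wells inside craters. Saddles of any index and local maxima are allowed.

**Theorem 4 (Dichotomy).** *Let $d\ge2$ and let $h$ satisfy Assumption 3. There are $L_0,\varepsilon_0>0$ such that, for fixed $L\ge L_0$ and $0<\varepsilon\le\varepsilon_0$, as $D\to\infty$,*

$$N_D(h,L,\varepsilon)=\begin{cases}\Theta(D)&\text{if }h\text{ is a single funnel},\\ e^{\Theta(D)}&\text{otherwise.}\end{cases}$$

**Corollary 5 (Two wells and three wells).** *Let $d\ge2$. Consider the landscapes that satisfy the first condition of Assumption 3 and have no critical point of index above one. Theorem 4 applies to all of them. Those with at most two local minimisers are in the $\Theta(D)$ case. Some with three local minimisers are in the $e^{\Theta(D)}$ case.*

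Both results are proved in Appendix C.

## 4 Examples

**Curved-preimage maps.** The test problems in [6] use $\Phi_\alpha(x)=Ax+\alpha G(Cx)$, where the rows of $A$ and $C$ form an orthonormal basis. Here $\Phi_\alpha'\Phi_\alpha'^\top=I+\alpha^2G'G'^\top$, and the first two derivatives of their $G$ are bounded independently of $D$. Thus $\Phi_\alpha\in\mathcal F_D(L)$ with $L$ depending only on $\alpha$ and $d$.

**Separable landscapes.** Let $h(z)=\sum_iw(z_i)$, where $w$ is a landscape on $\mathbb R$ with a unique global minimiser $o$. Write $\delta(a)=t_a-w(a)$ for the depth of a well of $w$. Suppose that the local maximum values of $w$ increase strictly away from $o$, and that the well of $o$ is strictly the deepest. Then $h$ is a single funnel.

To see this, take a non-global local minimiser $a$ of $h$ and an index $i$ minimising $\delta(a_i)$, so that $a_i\ne o$. The well of $a$ lies in the box between the neighbouring maxima. It spills at level $h(a)+\delta(a_i)$, in the direction that moves coordinate $i$ towards $o$. Beyond that saddle, move coordinate $i$ to $o$, and then move each other coordinate $a_j\neq o$ in turn. This path stays below the spill level, because $\delta(a_j)<\delta(o)\le t_{a_i}-w(o)$.

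The Styblinski–Tang function satisfies these conditions, since its $w$ is a tilted double well. So does the Rastrigin function, with $w(t)=t^2+10-10\cos2\pi t$. Its barriers increase because $w'(t+1)=w'(t)+2$. Its central well has depth above $20$, and all its other wells have depth below $20$. Theorem 1 therefore applies to both functions for every $d$.

## 5 Discussion and Conclusions

For unconstrained problems, low linear effective dimension removes the curse of dimensionality regardless of how the wells are arranged. Low nonlinear effective dimension does not. Among ordinary landscapes, it does so in the worst case exactly for single funnels. For the remaining ones, the decoder recovery assumed in existing regret analyses can require exponentially many evaluations.

Several limitations remain. The constant in Theorem 1 grows very quickly with $L$ and the number of wells, so Algorithm 1 is a complexity result rather than a practical method. It needs exact evaluations, and it gives no guarantee for retraining by the usual VAE loss. Theorem 2 uses specially constructed maps and does not assert that the maps $\Phi_\alpha$ are hard. Finally, we do not classify landscapes that fall outside both Theorems 1 and 2.

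## Appendix A Proofs for the Single-Funnel Analysis

In this appendix, constants and $O(\cdot)$ terms depend only on $h$ and $L$.

### A.1 Basic Estimates

Fix $\bar t$ above all critical values of $h$ and above $\max_{|z|\le L}h$. Let $\psi$ be smooth and nondecreasing, equal to the identity up to $\bar t+1$, and constant beyond $\bar t+2$. The algorithm applies $\psi$ to each observed value, and we keep the name $f$ for $\psi\circ f$. Nothing changes below level $\bar t+1$, and "critical point" refers to the original $h$.

Since $\psi\circ h$ is constant outside a compact set, there is $M$ with $|\nabla f|\le M$ and $\|\nabla^2f\|\le M$ everywhere. The maps $T_\pm$ are $2$-Lipschitz. On the segment from $x$ to $T_\pm(x)$ we have $\langle\nabla f,\nabla f(x)\rangle\ge|\nabla f(x)|^2/2$. Thus $f$ is monotone along the polygon through the iterates, and whenever $f(x)\le\bar t$,

$$|f(T_\pm(x))-f(x)|\ge\frac{|\nabla h(\Phi(x))|^2}{4ML^2}.\tag{4}$$

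Let $c$ be a critical point and let $|\Phi(x)-c|\le\zeta$, with $\zeta$ small. Put $J=\Phi'(x)$ and $Q=J^\top\nabla^2h(c)J$, and let $P$ be the orthogonal projection onto $\mathcal H=\operatorname{range}J^\top$. After enlarging $M$, there is $\mu>0$ with $\mu|Pv|\le|Qv|\le M|v|$ for all $v$. The chain rule gives

$$\nabla f=\Phi'^\top\nabla h,\qquad\nabla^2f=\Phi'^\top\nabla^2h\,\Phi'+\sum_i\partial_ih\,\nabla^2\Phi_i .$$

Consequently, for $|y-x|\le\zeta$,

$$\nabla^2f(y)=Q+O(\zeta),\qquad|(I-P)\nabla f(y)|\le L^2\zeta\,|\nabla f(y)|.\tag{5}$$

Forward differences give $j$ directional derivatives to any prescribed accuracy with $j+1$ evaluations. We argue with exact derivatives and indicate where the errors are absorbed.

### A.2 Learning a Frame

Call a subspace *good* if $|Pv|\ge|v|/2$ for all its vectors $v$. Call a matrix with orthonormal columns good if its range is good.

**Lemma 6 (Frame).** *For a sufficiently small constant $\zeta$, there is a randomised procedure that uses $O(D)$ evaluations within distance $1$ of $x$. If $|\Phi(x)-c|\le\zeta^2$ for some critical point $c$, it returns a good $V\in\mathbb R^{D\times d}$ with probability at least $1/2$.*

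*Proof.* We start from the empty matrix. It suffices to turn a good $V$ with $j<d$ columns $v_i$ into one with $j+1$ columns, with failure probability at most $1/(2d)$.

Let $Y$ have columns $(\nabla f(x+\zeta v_i)-\nabla f(x))/\zeta$. Then $Y=QV+O(\zeta)$, and the singular values of $QV$ lie in $[\mu/2,M]$. Draw $g\sim\mathcal N(0,I_D)$ and put $y=x+\zeta^2g/\sqrt D$. By Markov's inequality, $|y-x|\le2\sqrt d\,\zeta^2$ except with probability $1/(4d)$.

On this event, define $R(t)=Y^\top\nabla f(y+Vt)$ for $t\in\mathbb R^j$ with $|t|\le\zeta/2$. By (5), $R'(t)=V^\top Q^2V+O(\zeta)$. So $t\mapsto t-R(t)/M^2$ is a contraction with ratio $1-\mu^2/(8M^2)$. It preserves the ball because $R(0)=O(\zeta^2)$. After $O(\log 2D)$ iterations, each costing $j+1$ evaluations, we obtain $\hat y=y+Vt$ with

$$|Y^\top\nabla f(\hat y)|\le\zeta^4/\sqrt D .$$

Next we bound $|\nabla f(\hat y)|$ from below. Since $j<d$, some unit vector $e\in\mathcal H$ is orthogonal to $\operatorname{range}V$. The space $S=\operatorname{range}V\oplus\mathbb Re$ is good, because $\langle Pv,e\rangle=0$ for $v\in\operatorname{range}V$. By (5),

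$$|\nabla f(y')-\nabla f(y'')|\ge\tfrac\mu4|y'-y''|\qquad\text{for }y',y''\in(y+S)\cap B(x,\zeta).$$

Condition on the component of $g$ orthogonal to $e$, which fixes $y+S$. The points of the displayed set with $|\nabla f|\le\zeta^3/\sqrt D$ have $e$-coordinates in a fixed interval of length $8\zeta^3/(\mu\sqrt D)$. The coordinate $\langle\hat y,e\rangle=\langle y,e\rangle$ is Gaussian with standard deviation $\zeta^2/\sqrt D$. It falls in that interval with probability at most $8\zeta/\mu\le1/(4d)$.

Outside the two failure events, $\nu=\nabla f(\hat y)/|\nabla f(\hat y)|$ satisfies $|Y^\top\nu|\le\zeta$. The least singular value of $[Y,\nu]$ is then bounded below independently of $\zeta$, whereas $(I-P)[Y,\nu]=O(\zeta)$ by (5). Hence the range of $[Y,\nu]$ is good and has dimension $j+1$. We take an orthonormal basis of it.

Derivative errors below a small multiple of $\zeta^4/\sqrt D$ affect only the constants. If $y$ or $t$ leaves its ball, or the final matrix is undefined or degenerate, the procedure stops and returns an arbitrary frame. ∎

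### A.3 Moving Between Critical Points

Choose $\rho\le1/(8L^2)$ small enough that $\overline B(a,2L\rho)\subset W_a$ for every non-global local minimiser $a$. One more smallness condition on $\rho$ appears in Appendix A.4. Set $\delta=\min\{\zeta^2,\rho^2/2\}$, and say that $x$ *is at* $c$ if $|\Phi(x)-c|\le\delta$.

Let $x$ be at $c$, and let $V$ be good with $d$ columns. For $u\in\mathbb B$,

$$|\Phi(x+\rho Vu)-c-\rho JVu|\le L\rho^2\le\frac{\rho}{8L},\qquad|\rho JVu|\ge\frac{\rho|u|}{2L}.\tag{6}$$

By the straight-line homotopy, $u\mapsto\Phi(x+\rho Vu)$ has winding number $\pm1$ about every point of $B(c,\rho/(4L))$. Its image therefore contains that ball.

**Lemma 7 (Moves).** *There is $k_{\max}$ such that the following holds whenever $x$ is at $c$ and $V\in\mathbb R^{D\times d}$ is good.*

1. *Let $W$ be a component of $\{h<h(c)\}$ with $c\in\overline W$. For some $u\in\mathbb B$ and $k\le k_{\max}$, the point $\Phi(r_{-,k}(u))$ is within $\delta/2$ of a critical point in $W$.*
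2. *Let $c$ be a non-global local minimiser, and let $s\in\partial W_c$ be a pass. For some $u\in\mathbb B$ and $k\le k_{\max}$, the point $\Phi(r_{+,k}(u))$ is within $\delta/2$ of $s$.*

*Moreover, $\Phi(T_-^k(0))$ is within $\delta/2$ of a critical point for some $k\le k_{\max}$.*

*Proof.* There are finitely many pairs $(c,W)$ and $(c,s)$, so we may treat each separately.

For the first claim, fix $z\in W\cap B(c,\rho/(4L))$ and choose $u$ with $\Phi(x+\rho Vu)=z$. The image of the descent polygon is connected and has $h\le h(z)$. It therefore stays in the compact set $W\cap\{h\le h(z)\}$. On this set, $|\nabla h|$ is bounded below outside the $\delta/2$-neighbourhoods of the critical points in $W$. By (4), an iterate enters one of them after a bounded number of steps. The same argument in $\{h\le\bar t\}$ proves the final assertion.

For the second claim, fix $z\in W_c$ within $\delta/2$ of $s$. Fix a path from $c$ to $z$ in $W_c$, and a level $t<t_c$ above all values of $h$ on this path. Let $t_0>h(c)$ be the minimum of $h$ on the annulus $\rho/(4L)\le|z'-c|\le2L\rho$.

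For $|u|=1$, (6) shows that the image of the ascent polygon from $x+\rho Vu$ starts in this annulus. While $f\le t$, it stays in $W_c\cap\{t_0\le h\le t\}$, a compact set without critical points. By (4) and monotonicity, there is a constant $k$ such that $f(r_{+,k}(u))>t$ for all $|u|=1$.

The images of these polygons form a homotopy of the sphere. It avoids $c$, since $f\ge t_0$ throughout. Hence $\Phi\circ r_{+,k}$ has winding number $\pm1$ about $c$. Its boundary values avoid the path from $c$ to $z$, so its winding number about $z$ is also $\pm1$. Thus $z\in\Phi(r_{+,k}(\mathbb B))$. ∎

### A.4 Proof of Theorem 1

The maps $\Phi\circ r_{\pm,k}$ are $L\rho2^{k_{\max}}$-Lipschitz. Thus, with probability bounded below, step 6 selects the sign and $k$ of Lemma 7 and a latent point whose image is within $3\delta/4$ of the target. We make the finite differences accurate enough to add at most $\delta/4$. Together with Lemma 6, this shows that one execution of steps 4–6 performs any prescribed move with conditional probability at least some $p=p(h,L)>0$. Step 2 ends at a critical point with probability at least $1/(k_{\max}+1)$.

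We prescribe the moves as follows.

- At a non-global local minimiser $a$, ascend to a pass joining $W_a$ to a component $W^*$ that contains a global minimiser. Then descend into $W^*$.
- At any other critical point that is not a local minimiser, descend into any adjacent component.

Descents strictly lower the critical value, so a local minimiser is reached after fewer than $n_c$ of them. Descents that start in $W^*$ remain in $W^*$. If they end at a non-global local minimiser $a'$, then $W_{a'}(t_a)=W^*$ contains at least two critical points, so $t_{a'}<t_a$. No local minimiser is therefore visited twice, and a global minimiser $c$ is reached in fewer than $(n_c+1)^2$ moves.

Hence, with probability bounded below, an episode reaches step 5 with $x$ at a global minimiser $c$ and $V$ good. By (6), $\Phi(x+\rho Vu^*)=c$ for some $u^*\in\mathbb B$, so this decoder has zero gap.

Apply (5) with radius $3\rho$. For small $\rho$, the Hessian of $u\mapsto f(x+\rho Vu)$ lies between $\rho^2\mu I/8$ and $\rho^2MI$ on $|u|\le3$. Step 5 therefore contracts the distance to $u^*$ by the factor $1-\mu/(8M)$, up to an arbitrarily small differencing error. It reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps.

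An episode costs $O(D+\log(1/\varepsilon))$ evaluations and stays within a bounded distance of the origin. Independent repetition gives the stated probability.

Finally, let $d=1$ and let $h$ be any landscape. Given a critical point $c$, let $c'$ be the next one towards a fixed global minimiser. By (6), we can decode a fixed point strictly between $c$ and $c'$. From there, ascend if $h(c')>h(c)$ and descend otherwise. Since $\nabla f\ne0$ along the polygon, its image stays between $c$ and $c'$. By (4), it comes within $\delta/2$ of $c'$ after a bounded number of steps. These moves replace those prescribed above. ∎

## Appendix B Construction of the Hard Feature Maps

Let $a,b,s$ be the false twin and its pass, with $a$ exposed. Constants in this appendix depend only on $h$.

### B.1 Folding a Double Well

Choose a smooth $w:\mathbb R\to[1,\infty)$ with $w(t)=t^2$ for large $|t|$, whose only critical points are the nondegenerate points $-1,0,1$. We require their values to be $h(a)+k_0$, $h(s)+k_0$ and $h(b)+k_0$ for some constant $k_0$. Then $w'<0$ on $(-\infty,-1)\cup(0,1)$, and $w'>0$ on $(-1,0)\cup(1,\infty)$. The model double well is

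$$h_0(p)=w(p_1)+p_2^2+\dots+p_d^2 .$$

Put $n=D-d$. Write $x=(x_1,x_2,x',\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}\times\mathbb R^n$ and $\langle\xi\rangle=\sqrt{1+|\xi|^2}$. Define

$$\beta(t)=\frac{\tanh t}{\tanh\frac12},\qquad g=\sin x_2\,\big(\cos x_2-\beta(x_1)\big),$$

$$\Psi_0(x)=\big(x_1,\ \Lambda(g+\langle\xi\rangle-1),\ x'\big),$$

where $\Lambda\ge1$ and $\Lambda^2>2\max_{[-1,1]}|w'|/\min_{[-1,1]}\beta'$. Since $|g|<4$, the image of $\Psi_0$ lies in $\{p_2>-4\Lambda\}$.

**Lemma 8 (No critical points on the folds).** *If $\Psi_0'(x)$ is not surjective, then $\nabla(h_0\circ\Psi_0)(x)\ne0$.*

*Proof.* Surjectivity fails only if $\xi=0$ and $\partial_2g=0$. With $q=\cos x_2$, the second condition reads $2q^2-\beta q-1=0$. Hence $q\neq0$ and $\beta(x_1)=2q-1/q$. At such a point,

$$\partial_1(h_0\circ\Psi_0)=w'+2\Lambda^2g\,\partial_1g=w'(x_1)-2\Lambda^2\beta'(x_1)\frac{(1-q^2)^2}{q}.\tag{7}$$

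Suppose that $q>0$. Then $\beta(x_1)\le1$, so $x_1\le\frac12$. If $x_1\notin[-1,0]$, then $w'(x_1)<0$ and (7) is negative. If $x_1\in[-1,0]$, then $\beta(x_1)\le0$, so $q^2\le\frac12$ and $(1-q^2)^2/q\ge\frac14$. The choice of $\Lambda$ again makes (7) negative.

Suppose that $q<0$. Then $x_1\ge-\frac12$. If $x_1\notin[0,1]$, then $w'(x_1)>0$. If $x_1\in[0,1]$, then $q^2\le\frac12$. In both cases (7) is positive. ∎

### B.2 Placing the Model Inside the Landscape

The set $\overline{W_a}\cup\overline{W_b}$ is a component of $\{h\le h(s)\}$. This follows from the Morse lemma at $s$ and the regularity of its other boundary points. So, for a regular value $t_+$ slightly above $h(s)$, the component $\mathcal K_1$ of $\{h\le t_+\}$ containing $s$ has only the critical points $a,b,s$.

Choose $T>w(0)+25\Lambda^2+2$ so large that $\langle p,\nabla h_0(p)\rangle>0$ on $\{h_0\ge T-2\}$. Put $\mathcal K_0=\{h_0\le T\}$. Choose a smooth $\varphi$ with $\varphi'>0$ such that $\varphi(t)=t-k_0$ for $t\le w(0)$, $\varphi(T)=t_+$, and $\varphi(t)=t$ for large $t$.

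**Lemma 9 (Normal form).** *There is a diffeomorphism $\theta:\mathcal K_0\to\mathcal K_1$ with $h\circ\theta=\varphi\circ h_0$.*

*Proof.* We use the standard handle argument; compare [21, §3]. The functions $\varphi\circ h_0$ and $h$ have the same critical values and the same boundary value on these two sets. On each set, choose Morse charts in which the function equals

$$h(a)+|y|^2,\qquad h(b)+|y|^2,\qquad h(s)-y_1^2+|y'|^2 ,$$

with $y_1<0$ on the side of the first minimum. Choose gradient-like vector fields equal to the Euclidean gradient in these charts.

In the saddle chart, let $\mathcal N=\{|y_1^2-|y'|^2|\le\delta,\ |y_1||y'|\le\delta\}$ for a small $\delta>0$. The flow preserves $|y_1||y'|$. The bottom of $\mathcal N$, at level $h(s)-\delta$, consists of two closed $(d-1)$-discs.

Extend the chart at the first minimum along flow lines. This identifies its component up to level $h(s)-\delta$ with a round ball, on which the function is $h(a)+|y|^2$ and the flow lines are radial. In $\mathcal K_0$ and $\mathcal K_1$, the corresponding bottom disc gives embeddings $j_0$ and $j_1$ into the boundary sphere.

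By the disc theorem, there is a smooth family $\omega_r$ of diffeomorphisms of the sphere with two properties. For small $r$ it is a fixed orthogonal map, chosen to match the orientations. For $r$ near the radius of the ball it is constant and satisfies $\omega_r\circ j_0=j_1$. Define $\theta(rv)=r\omega_r(v)$ for $|v|=1$, and treat the second minimum in the same way.

On $\mathcal N$, let $\theta$ identify the two charts. Extend $\theta$ by requiring it to preserve levels and to map flow lines to flow lines. Every remaining point lies on a flow line that meets the level $h(s)-\delta$ or the interior of $\mathcal N$. A line meeting both passes through a bottom disc, where the two prescriptions agree. Thus $\theta$ is well defined and smooth, and the reverse construction gives its inverse. ∎

**Lemma 10 (Extension).** *There is a smooth map $\Theta:\{p_2>-5\Lambda\}\to\mathbb R^d$ with $h\circ\Theta=\varphi\circ h_0$. It equals $\theta$ where $h_0\le T-2$, and it equals $\sqrt{h_0}\,e$ where $h_0$ is large, for a fixed unit vector $e$.*

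*Proof.* For $t\ge T-2$, radial projection identifies $\{h_0=t\}$ with $S^{d-1}$. By the choice of $T$, the point of this level set in direction $-e_2$ lies outside the half-space. Stereographic projection from $-e_2$ therefore gives coordinates $(t,\omega)$, with $\omega\in\mathbb R^{d-1}$, on the part of the half-space where $h_0\ge T-2$.

Let $\gamma$ be the curve exposing $a$. For $T-2\le t\le T$, the point $\gamma(\varphi(t))$ lies in $\mathcal K_1$. Since $S^{d-1}$ is connected, we can alter this curve within level sets so that it equals $\theta(t,0)$ for $t\le T-\frac12$ and is unchanged near $T$. For large $t$ the level sets of $h$ are round spheres, so we can also make its direction eventually constant. This gives a smooth curve $\Gamma$ with $h\circ\Gamma=\varphi$ and $\Gamma(t)=\sqrt t\,e$ for large $t$.

Take a smooth $\kappa$ equal to $1$ near $T-2$ and to $0$ near $T-1$. Define $\Theta$ to be $\theta$ for $h_0\le T-2$, to be $\theta(t,\kappa(t)\omega)$ for $T-2\le t\le T-1$, and to be $\Gamma(t)$ for $t\ge T-1$. ∎

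Set $\Psi=\Theta\circ\Psi_0$. The function that an algorithm will see is

$$f_0:=h\circ\Psi=\varphi\circ h_0\circ\Psi_0\ \ge\ h^*+\Delta.\tag{8}$$

All derivatives of positive order of $\Psi_0$ are bounded. The same holds for $\Theta$ on $\{p_2\ge-4\Lambda\}$, and hence for $\Psi$. These bounds do not depend on $n$, because a $k$th derivative of $\langle\xi\rangle$ involves only the span of $\xi$ and $k$ directions.

With $\ell=(h_0\circ\Psi_0)^{1/2}$, we have $\Psi=\ell e$ for large $\ell$. Therefore

$$\langle\xi\rangle\le5+\ell\le C_1(1+|\Psi|).\tag{9}$$

### B.3 Restoring Full Rank

Let

$$X(z)=\varpi(z)\big(|\nabla h|^2I-\nabla h\nabla h^\top\big),$$

where $\varpi>0$ is smooth and equals $|\nabla h|^{-2}$ for large $|z|$. Then $X\succeq0$ and $X\nabla h=0$. For large $|z|$, we have $X=I-zz^\top/|z|^2$.

**Lemma 11 (Uniform transversality).** *There is $c_1>0$ such that $|\Psi'(x)^\top\lambda|+\lambda^\top X(\Psi(x))\lambda\ge c_1$ for all $x$ and all unit vectors $\lambda$.*

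*Proof.* Suppose that $\nabla f_0(x)=0$. By Lemma 8, $\Psi_0'(x)$ is surjective, so $\Psi_0(x)$ is a critical point of $h_0$. Near that point $\Theta=\theta$, and hence $\Psi'(x)$ is surjective.

Consequently, if $\Psi'^\top\lambda=0$, then $\Psi'^\top\nabla h(\Psi)=\nabla f_0\neq0$. So $\nabla h(\Psi)$ is nonzero and not parallel to $\lambda$, which gives $\lambda^\top X\lambda>0$. The quantity in the lemma is therefore positive everywhere.

It depends on $\xi$ only through $|\xi|$, so we may take $n=1$. It is also periodic in $x_2$. By compactness, it is bounded below on each set $\{\ell\le\text{const}\}$.

For large $\ell$, the quantity equals

$$|\langle\lambda,e\rangle|\,|\nabla\ell|+1-\langle\lambda,e\rangle^2\ \ge\ \min\{|\nabla\ell|,1\}.$$

Put $p=\Psi_0(x)$ and $N=|\ell\nabla\ell|$. The $x'$, $\xi$ and $x_1$ components of $\ell\nabla\ell$ are

$$x',\qquad\Lambda p_2\,\xi/\langle\xi\rangle,\qquad\tfrac12w'(x_1)+\Lambda p_2\,\partial_1g .$$

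The first gives $|x'|\le N$. The second gives $|p_2|\le\sqrt2N$ if $|\xi|\ge1$, while $|p_2|\le5\Lambda$ otherwise. The third then gives $|x_1|\le C(N+1)$. Hence $\ell\le C'(N+1)$, so $|\nabla\ell|=N/\ell$ is bounded below for large $\ell$. ∎

Let $E(z,v)$ be the time-one flow of $\dot z=X(z)v$ starting from $z$. The flow preserves the compact level sets of $h$, so it exists for all time, and

$$h(E(z,v))=h(z),\qquad E'(z,0)=[\,I,\ X(z)\,].$$

For large $|z|$, we have $E(tz,tv)=tE(z,v)$ for all $t\ge1$. This homogeneity and compactness give

$$\|E^{(k)}(z,v)\|\le C_k'(1+|z|)^{1-k}\qquad\text{for }k\ge1,\ |v|\le C_1(1+|z|).\tag{10}$$

Let $U\in\mathbb R^{n\times d}$ have orthonormal columns. Let $\hat U\in\mathbb R^{D\times d}$ be $U$ padded with zeros, so that $\hat U^\top x=U^\top\xi$. By (9) and (10), the map $F(x)=E(\Psi(x),U^\top\xi)$ has bounded derivatives of every positive order. Fix $A$ with $\|F'\|\le A-1$ for all $n$ and $U$.

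Take a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[4,\infty)$. For a small $\tau\in(0,1)$, put

$$\sigma=\frac{U^\top\xi}{\langle\xi\rangle},\qquad\Xi(\sigma)=\chi(|\sigma|^2/\tau^2)\,\sigma,\qquad\Phi_U=F+A\langle\xi\rangle\,\Xi(\sigma).$$

**Lemma 12 (The feature map).** *There are $\tau$ and $L_0$, independent of $D$ and $U$, such that $\Phi_U\in\mathcal F_D(L_0)$. Each derivative of $\Phi_U$ of positive order is bounded independently of $D$ and $U$. Moreover, $h\circ\Phi_U=f_0$ on $\{|\sigma|<\tau\}$.*

*Proof.* On $\{|\sigma|<\tau\}$ we have $\Phi_U=F$ and $h\circ F=h\circ\Psi$. The value $\Phi_U(0)=\Psi(0)$ is fixed. The map $(t,v)\mapsto t\,\Xi(v/t)$ is smooth and homogeneous of degree one, and we evaluate it only where $t\ge1$ and $|v|\le t$. This gives the derivative bounds for any fixed $\tau$.

It remains to bound the least singular value. If $|\sigma|\ge2\tau$, then $\Phi_U'\hat U=F'\hat U+AI$, whose singular values are at least $1$.

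Now let $|\sigma|\le2\tau$. The constants implicit below are independent of $\tau$. The derivative of $\langle\xi\rangle\Xi(\sigma)$ is

$$\Xi'(\sigma)\hat U^\top+\big(\Xi(\sigma)-\Xi'(\sigma)\sigma\big)\nabla\langle\xi\rangle^\top .$$

Here $\Xi'=\chi I+2\chi'\sigma\sigma^\top/\tau^2\succeq0$, and the second term is $O(\tau)$. By (9), $|U^\top\xi|\le2C_1\tau(1+|\Psi|)$. Hence (10) with $k=2$ gives $F'=\Psi'+X(\Psi)\hat U^\top+O(\tau)$.

Also $\Psi'\hat U=O(\tau)$, because $\Psi$ depends on $\xi$ through $\langle\xi\rangle$ and $\hat U^\top\nabla\langle\xi\rangle=\sigma$. So, for a unit vector $\lambda$,

$$\Phi_U'^\top\lambda=(I-\hat U\hat U^\top)\Psi'^\top\lambda+\hat U\big(X(\Psi)+A\,\Xi'(\sigma)\big)\lambda+O(\tau).$$

The first two terms are orthogonal. The first has norm $|\Psi'^\top\lambda|+O(\tau)$, and the second has norm at least $\lambda^\top X(\Psi)\lambda$. By Lemma 11, $|\Phi_U'^\top\lambda|\ge c_1/2-O(\tau)$, which is at least $c_1/4$ for small $\tau$. ∎

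### B.4 Proof of Theorem 2

Take $\Phi=\Phi_U$ with $U$ uniformly distributed. Lemma 12 gives the first assertion.

Put $c_0=\tau^2/(16d)$. Apply the cap bound to each column of $U$ and use $n\ge D/2$. For every fixed $x\in\mathbb R^D$, this gives

$$\mathbb P\big(|\sigma(x)|\ge\tau/2\big)\le2d\,e^{-c_0D}.$$

Fix the algorithm's random seed and run it on $f_0$. Its queries and its output $r$ do not depend on $U$. Divide $[0,1]^m$ into $(\lfloor K\sqrt m/\tau\rfloor+1)^m$ equal cubes. Every point in the image of $r$ is then within $\tau/2$ of the image of a cube centre.

By a union bound, except with the probability stated in (3), we have $|\sigma|<\tau/2$ at every query and every decoded centre. On this event, $f$ and $f_0$ agree near each query, so the run on $f$ is identical to the run on $f_0$. Since $\sigma$ is $1$-Lipschitz, the whole image of $r$ lies in $\{|\sigma|<\tau\}$. By (8), $f\circ r\ge h^*+\Delta$. Averaging over the seed completes the proof. ∎

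## Appendix C Proofs for the Dichotomy

**Lemma 13.** *A landscape satisfying Assumption 3 is a single funnel or has an exposed false twin.*

*Proof.* Each non-global well has exactly one pass on its boundary, because the critical values are distinct. Call a non-global local minimiser *bad* if this pass joins its well to a component with no global minimiser. If $h$ is not a single funnel, choose a bad $a$ with least $t_a$. Let $W$ be the component joined to $W_a$. It contains a non-global local minimiser $b$.

Suppose that $W$ contains another critical point. Then $t_b<t_a$, and both components joined by the pass of $b$ lie in $W$. So $b$ is bad, contradicting the choice of $a$. Hence $W=W_b$, and $a,b$ form a false twin. It is exposed by assumption. ∎

*Proof of Theorem 4.* Suppose first that $h$ is not a single funnel. Lemma 13 and Theorem 2 give the lower bound $e^{\Omega(D)}$. By (1), a minimiser lies in a ball whose radius is independent of $D$. On that ball, $f$ has a Lipschitz constant independent of $D$. Evaluating $f$ on a net therefore costs $e^{O(D)}$.

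Suppose now that $h$ is a single funnel. Theorem 1 gives the upper bound $O(D)$. For the lower bound, let $\varepsilon\le1$ and $z^0=\min\{z_1:h(z)\le h^*+1\}$. Write $x=(\xi,x')\in\mathbb R^n\times\mathbb R^{d-1}$, where $n=D-d+1$, and set

$$\Phi(x)=\big(z^0+2\langle v,\xi\rangle-\langle\xi\rangle,\ x'\big),$$

with $v$ uniform on $S^{n-1}$. This map lies in $\mathcal F_D(L)$ for $L\ge3+|z^0|$. Every $\varepsilon$-minimiser satisfies $\langle v,\xi\rangle>|\xi|/2$.

A query reveals at most $\langle v,\xi\rangle$. Let $B+1\le n$. Orthonormalise the $\xi$-parts of the $B$ queries and the output as they arrive, padding when necessary, to obtain $e_1,\dots,e_{B+1}$. Given the first $i$ inner products, the rest of $v$ is rotationally invariant in the complement of $e_1,\dots,e_i$. By induction, $\mathbb E\langle v,e_i\rangle^2=1/n$ for every $i$.

Success requires $\sum_i\langle v,e_i\rangle^2>1/4$, which has probability at most $4(B+1)/n$. Hence $B\ge n/6-1$. ∎

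*Proof of Corollary 5.* An index-one critical point that is not a pass increases the first Betti number of the sublevel set. Only a critical point of index two could decrease it again. Since high sublevel sets are balls, every index-one point is a pass.

The boundary of a non-global well contains a critical point, since otherwise its spill level could be increased. This point is not a local minimiser, so it is a pass. This proves the second condition of Assumption 3.

The ascending gradient trajectories that converge to critical points fill finitely many manifolds of dimension at most $1<d$. Almost every point near a local minimiser therefore ascends to infinity, which proves the third condition.

A false twin and a global minimiser make three local minimisers. By Lemma 13, landscapes in this class with at most two are single funnels.

For the last assertion, let $w$ be a landscape on $\mathbb R$ that equals $t^2$ for large $|t|$ and has distinct critical values. Give it three minimisers, with the global one on the right, and make the left barrier lower than the right barrier. With $\chi$ as in Appendix B.3, put

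$$h(z_1,z')=|z|^2+\big(w(z_1)-z_1^2\big)\big(1-\chi(|z'|^2/R)\big).$$

For large $R$, this function has positive derivative in $|z'|^2$. Its critical points, their indices and its sublevel components therefore correspond to those of $w$. The two left wells form a false twin, so $h$ is not a single funnel. ∎
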